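\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathcal N}
\newcommand{\WW}{\mathcal W}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Nonexistence of the Wasserstein barycenter]{On the nonexistence of the Wasserstein barycenter of positive definite operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the equation characterizing the Bures--Wasserstein mean of positive definite matrices may have no positive invertible solution when the data are finitely many positive invertible operators on an infinite-dimensional Hilbert space. This disproves the existence theorem stated by Kim, Mer and P\'alfia. For every $\kappa>97+56\sqrt3$ we construct equally weighted examples in a Loewner interval $[\alpha I,\kappa\alpha I]$. They are arbitrarily small Schatten class perturbations of a tuple whose only mean is the identity. Such perturbations do not exist for $\kappa<97+56\sqrt3$, and for every $\kappa$ solvability survives Hilbert--Schmidt perturbations of any size. The construction uses quantum expanders to force every solution into a subalgebra, where the equation becomes a recurrence. For these data, the cyclic and the stochastic iterations for the mean diverge in the strong operator topology from every starting point.
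\end{abstract}

\maketitle

\section{Introduction}

Means of two positive operators are described by the theory of Kubo and Ando \cite{KA}, in which the dimension plays no role. For more variables, important means were first defined for matrices by least squares problems. The model example is the Karcher mean of Moakher \cite{Mo} and of Bhatia and Holbrook \cite{BH}. Its objective function involves a trace, but its critical point equation makes sense for bounded operators. Using the power means of Lim and P\'alfia \cite{LP}, Lawson and Lim \cite{LL} proved that this equation is uniquely solvable on every Hilbert space.

A second least squares mean comes from the Bures--Wasserstein distance
\[
d_W(A,B)=\bigl[\tr(A+B)-2\tr(A^{1/2}BA^{1/2})^{1/2}\bigr]^{1/2}.
\]
For positive definite matrices $A_1,\dots,A_m$ and a positive probability vector $(w_1,\dots,w_m)$, the minimizer of $\sum_iw_id_W^2(X,A_i)$ is the only positive definite solution of
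\begin{equation}\label{E:W}
X=\sum_{i=1}^mw_i(X^{1/2}A_iX^{1/2})^{1/2};
\end{equation}
see Agueh and Carlier \cite{AC} and Bhatia, Jain and Lim \cite{BJL}. The variational problem is still available for trace-class covariance operators \cite{SP}. For general positive invertible operators only the equation remains. When $m=2$, it has an explicit unique solution, studied by Hwang and Kim \cite{HK}.

The work closest to ours is that of Kim, Mer and P\'alfia \cite{KMP}. They treat data close to the identity and Hilbert--Schmidt perturbations of scalars. Their main result \cite[Theorem 3.16]{KMP} then asserts that \eqref{E:W} has exactly one positive invertible solution for all positive invertible data. Its proof transfers the invertibility of the linearized equation from the Hilbert--Schmidt class to all bounded operators, by a spectral inclusion for maps $Y\mapsto\sum_jB_jYB_j$ with positive coefficients. This inclusion is not valid in general. Magajna \cite{Ma} showed that such a map can have any complex number as an eigenvalue; see also Shulman and Turowska \cite{ST}. However, a singular linearization does not decide whether \eqref{E:W} is solvable. The right-hand side of \eqref{E:W} maps a weakly compact order interval into itself, and every finite section of the equation has a solution.

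In this paper we settle the existence question in the negative. Put
\[
\kappa_*=(2+\sqrt3)^4=97+56\sqrt3 .
\]
On every infinite-dimensional Hilbert space and for every $\kappa>\kappa_*$, Theorem \ref{T:main} provides operators $\alpha I\le A_1,\dots,A_m\le\kappa\alpha I$ for which \eqref{E:W}, with equal weights, has \emph{no positive invertible solution}. All such operators on the space are excluded, whether or not they lie in an algebra generated by the data. The examples are arbitrarily small perturbations, in a Schatten class of finite order, of a tuple whose only solution is $I$. Two existence theorems show the limits of this phenomenon. Hilbert--Schmidt perturbations of an arbitrary solvable tuple are solvable (Theorem \ref{T:HS}), which extends the case of scalar tuples in \cite[Theorem 3.12]{KMP}. If $\kappa<\kappa_*$, then every tuple close in norm to one with solution $I$ is solvable (Theorem \ref{T:below}). Thus the constant in Theorem \ref{T:main} cannot be lowered.

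The proof has three steps. An inequality for operators with two-point spectrum confines all solutions to a small neighborhood of $I$. Quantum expanders, introduced by Hastings \cite{Ha} and by Ben-Aroya and Ta-Shma \cite{BT} and used here in a form due to Pisier \cite{Pi}, then force every solution to be block diagonal. The blocks satisfy a recurrence in which certain vectors cannot become small, although they tend weakly to zero and their directions have summable increments. The idea of destroying a fixed point by pushing mass along an orthonormal sequence goes back to Kakutani \cite{Ka}.

In the last section we deduce that the no-dice theorem and the strong law of large numbers of \cite{KMP} fail for these data, even in the strong operator topology.

\section{The Wasserstein equation of positive definite operators}

Hilbert spaces are complex, and we follow the notation of \cite{KMP}. Thus $B(\HH)$, $S(\HH)$ and $\PP$ denote the bounded, the self-adjoint and the positive invertible operators on $\HH$. The self-adjoint part of the Schatten $p$-class is $S^p(\HH)$, with norm $\|\cdot\|_p$, and $\Delta_m$ is the set of positive probability vectors. We write $\xi\eta^*$ for the operator $\langle\cdot,\eta\rangle\xi$. The geometric mean $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ is symmetric, monotone and congruence invariant. For $\mathbb A\in\PP^m$ and $\omega\in\Delta_m$, the set of solutions of \eqref{E:W} in $\PP$ is
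\[
\WW(\omega;\mathbb A)=\Bigl\{X\in\PP:\ \sum_{i=1}^mw_i(A_i\#X^{-1})=I\Bigr\}.
\]
If $A\in[\alpha I,\beta I]$, then
\begin{equation}\label{E:order}
\sqrt\alpha\,X^{-1/2}\le A\#X^{-1}\le\sqrt\beta\,X^{-1/2}.
\end{equation}
Hence $\WW(\omega;\mathbb A)\subseteq[\alpha I,\beta I]$ for $\mathbb A\in[\alpha I,\beta I]^m$.

Set $R_t(A,X)=(X+t^2A^{-1})^{-1}$. Congruence by $X^{1/2}$ and the spectral theorem give $A\#X^{-1}=\frac2\pi\int_0^\infty R_t(A,X)\,dt$. Therefore
\begin{equation}\label{E:diff}
A\#Y^{-1}-A\#X^{-1}=\frac2\pi\int_0^\infty R_t(A,X)(X-Y)R_t(A,Y)\,dt .
\end{equation}
For $A,X,Y$ in a fixed order interval of $\PP$ we have
\begin{equation}\label{E:res}
\|R_t(A,X)\|\le\frac C{1+t^2},\qquad\|R_t(A,X)-R_t(A,Y)\|\le\frac{C\|X-Y\|}{1+t^2}.
\end{equation}
The derivative of $X\mapsto-A\#X^{-1}$ at $I$ is the positive map
\[
\Lambda_A(W)=\frac2\pi\int_0^\infty R_t(A,I)WR_t(A,I)\,dt .
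\]
With respect to the spectral resolution of $A^{1/2}$, it is the Schur multiplier with kernel
\begin{equation}\label{E:kernel}
\frac2\pi\int_0^\infty\frac{dt}{(1+t^2/x^2)(1+t^2/y^2)}=\frac{xy}{x+y}.
\end{equation}

We first adapt the continuation argument of \cite[Theorem 3.12]{KMP} to an arbitrary base point.

\begin{theorem}\label{T:HS}
Let $\omega\in\Delta_m$ and $\mathbb A,\mathbb B\in\PP^m$ with $A_i-B_i\in S^2(\HH)$ for all $i$. For every $Y\in\WW(\omega;\mathbb B)$ there is exactly one $X\in\WW(\omega;\mathbb A)$ with $X-Y\in S^2(\HH)$.
\end{theorem}

\begin{proof}
Let $[\alpha I,\beta I]$ contain all $A_i$ and $B_i$. For $s\in[0,1]$ put
\[
\phi(s,X)=I-\sum_iw_i\bigl((1-s)B_i+sA_i\bigr)\#X^{-1}.
\]
Since $\phi(0,Y)=0$, the integral formula and the resolvent identity show that $\phi$ is a $C^1$ map from $[0,1]\times(\PP\cap(Y+S^2(\HH)))$ into $S^2(\HH)$. They also give $\|\partial_s\phi(s,X)\|_2\le C$ for $X\in[\alpha I,\beta I]$. If $A,X,X'\in[\alpha I,\beta I]$ and $W\in S^2(\HH)$, then
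\[
\tr\bigl(R_t(A,X)WR_t(A,X')W\bigr)\ge(\beta+t^2/\alpha)^{-2}\|W\|_2^2 .
\]
By \eqref{E:diff}, for $X,X'\in[\alpha I,\beta I]\cap(Y+S^2(\HH))$ the derivative $D_2\phi(s,X)$ is invertible on $S^2(\HH)$, and
\[
\|\phi(s,X)-\phi(s,X')\|_2\ge c_0\|X-X'\|_2,\qquad c_0=\tfrac12\alpha^{1/2}\beta^{-3/2}.
\]
Thus $\phi(s,\cdot)$ has at most one zero $X_s$ in $Y+S^2(\HH)$, and $c_0\|X_s-X_{s'}\|_2\le C|s-s'|$. The set of $s$ for which $X_s$ exists is therefore closed. It contains $0$ and is open by the implicit function theorem, so it contains $1$.
\end{proof}

The universal representation of $B(\HH)$ preserves norm, order and continuous functional calculus, and it turns every spectral value of a self-adjoint operator into an eigenvalue. In the next two proofs we pass to this representation when we need eigenvectors for a norm estimate.

\begin{theorem}\label{T:below}
Let $\mathbb B\in[\alpha I,\beta I]^m$ with $\beta/\alpha<\kappa_*$, and suppose that $I\in\WW(\omega;\mathbb B)$. Then $\WW(\omega;\mathbb A)\ne\emptyset$ for all $\mathbb A$ in an operator norm neighborhood of $\mathbb B$.
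\end{theorem}

\begin{proof}
By the implicit function theorem it suffices to invert $\mathcal L=\sum_iw_i\Lambda_{B_i}$ on $S(\HH)$. Put $x_0=\sqrt\alpha$, $x_1=\sqrt\beta$ and $u=(x_0+x_1)/\sqrt{x_0x_1}$. The assumption on $\beta/\alpha$ means that $u<4$.

Let $W\in S(\HH)$ have norm one. After a change of sign we may assume that $W\xi=\xi$ for a unit vector $\xi$, so that $W\ge2\xi\xi^*-I$. Let $\mu$ be the spectral measure of $B_i^{1/2}$ at $\xi$, and write its mean as $px_0+qx_1$ with $p,q\ge0$ and $p+q=1$. The kernel \eqref{E:kernel} is concave in each variable. Replacing $\mu$ by the measure with masses $p,q$ at $x_0,x_1$, we get
\begin{align*}
\langle\Lambda_{B_i}(W)\xi,\xi\rangle&\ge2\iint\frac{xy}{x+y}\,d\mu(x)\,d\mu(y)-\frac12\int x\,d\mu(x)\\
&\ge\frac12\bigl(p\sqrt{x_0}-q\sqrt{x_1}\bigr)^2+pq\sqrt{x_0x_1}\,\frac{(4-u)(u+2)}{2u}.
\end{align*}
The last expression has a positive minimum $c_0$ over $p\in[0,1]$. Hence $\|\mathcal L(W)+sW\|\ge c_0\|W\|$ for all $s\ge0$. Since $\mathcal L+s$ is invertible for large $s$, the method of continuity shows that $\mathcal L$ is invertible.
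\end{proof}

\section{Operators with two-point spectrum}

From now on weighted sums are written as expectations $\EE$ over a finite probability space. Let $\tau>1$ and $b=\tau-\tau^{-1}$. We consider operators
\begin{equation}\label{E:G}
A=G^4,\qquad\text{where}\quad G=G^*,\quad G^2=bG+I .
\end{equation}
The spectra of $G$ and $A$ lie in $\{\tau,-\tau^{-1}\}$ and $\{\tau^4,\tau^{-4}\}$, and
\[
A^{1/2}=I+bG,\qquad A=(1+b^2)I+(2b+b^3)G .
\]
The critical value is $b=\sqrt2$, for which $\tau^2=2+\sqrt3$ and $\tau^8=\kappa_*$. Evaluating \eqref{E:kernel} on the two eigenspaces gives
\begin{equation}\label{E:Lambda}
\Lambda_A(W)=\frac{G^2W+WG^2+b^2GWG}{2(2+b^2)} .
\end{equation}

\begin{lemma}[Localization]\label{L:local}
For every $\varepsilon>0$ there is $\delta_0\in(0,1)$ with the following property. Let $G,A$ be random operators satisfying \eqref{E:G} on any Hilbert space, and let $X\in\PP$. If
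\[
|b-\sqrt2|\le\delta_0,\qquad\|\EE G\|\le\delta_0,\qquad\|\EE(A\#X^{-1})-I\|\le\delta_0,
\]
then $\|X-I\|\le\varepsilon$.
\end{lemma}

\begin{proof}
Put $h=\tau^4+\tau^{-4}$. For a unit vector $\xi$ and $x,y>0$, let $X'=x^2\xi\xi^*+y^2(I-\xi\xi^*)$ and $z=\langle A\xi,\xi\rangle$. We claim that
\begin{equation}\label{E:f}
\langle(A\#X'^{-1})\xi,\xi\rangle=f_h(z;x,y):=\frac{z+y/x}{\sqrt{zx^2+(h-z)y^2+2xy}} .
\end{equation}
If $\xi$ is an eigenvector of $A$, then $h=z+z^{-1}$ and both sides equal $\sqrt z/x$. Otherwise the plane spanned by $\xi$ and $A\xi$ reduces $A$ and $X'$, and on it $A$ has trace $h$ and determinant $1$. Then \eqref{E:f} follows by applying the $2\times2$ formula
\[
M^{1/2}=\bigl(\tr M+2\sqrt{\det M}\bigr)^{-1/2}\bigl(M+\sqrt{\det M}\,I\bigr)
\]
to $M=X'^{1/2}AX'^{1/2}$.

Let $D$ be the expression under the root in \eqref{E:f}. For $0\le z\le h$ we have
\[
\partial_z^2f_h=(y^2-x^2)D^{-5/2}\Bigl(D-\tfrac34(z+y/x)(x^2-y^2)\Bigr).
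\]
The last factor is positive, because $D>0$ and $(z+y/x)(x^2-y^2)\le D$. So $f_h$ is convex in $z$ if $x\le y$, and concave if $x\ge y$.

Now let $x^2\le y^2$ be the least and the greatest spectral values of $X$, with unit eigenvectors $\xi$ and $\xi'$. Then
\[
y^2\xi'\xi'^*+x^2(I-\xi'\xi'^*)\le X\le x^2\xi\xi^*+y^2(I-\xi\xi^*).
\]
Monotonicity of the geometric mean and Jensen's inequality yield
\[
f_h(\langle(\EE A)\xi,\xi\rangle;x,y)\le1+\delta_0,\qquad f_h(\langle(\EE A)\xi',\xi'\rangle;y,x)\ge1-\delta_0 .
\]
As $\delta_0\to0$ we have $h\to14$ and $\|\EE A-3I\|\to0$, while $x,y$ stay in a compact subset of $(0,\infty)$ by \eqref{E:order}. If the lemma were false, we would obtain in the limit $0<x\le y$ with $(x,y)\ne(1,1)$ and
\[
f_{14}(3;x,y)\le1\le f_{14}(3;y,x).
\]
With $s=y/x\ge1$, these inequalities read
\[
\frac{(s+3)^2}{11s^2+2s+3}\le x^2\le\frac{(3s+1)^2}{s^2(3s^2+2s+11)} .
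\]
However,
\[
s^2(s+3)^2(3s^2+2s+11)-(3s+1)^2(11s^2+2s+3)=(s-1)^3(s+1)(3s^2+26s+3).
\]
Hence $s=1$, and then $x=1$, a contradiction.
\end{proof}

We need quantum expanders in all dimensions.

\begin{theorem}[{\cite[Theorem 1.3]{Pi}; see also \cite{Ha}}]\label{T:exp}
For every $n\ge2$ there is $N$ such that, for every $D\ge1$, there are $D\times D$ unitary matrices $u_1,\dots,u_N$ with
\[
\Bigl\|\frac1N\sum_{\iota=1}^Nu_\iota^*Mu_\iota-\frac{\tr M}DI\Bigr\|_2\le\frac1n\|M\|_2
\]
for all $D\times D$ matrices $M$.
\end{theorem}

We now construct a particular random operator $G$. The parameters are an integer $n\ge2$ and a number $\tau>1$ such that $\tau^2$ is rational and
\[
g:=b^2/2\in(1,11/10].
\]
From now on $C$ denotes absolute constants. In particular, they do not depend on $n$ or $\tau$.

Let $L$ have orthonormal basis $e_0,e_1,\dots$, and let $J=2e_0e_0^*-I$. Put
\[
L_k=\overline{\operatorname{span}}\{e_0,e_k,e_{k+1},\dots\}\quad(k\ge1),\qquad L_k=\{0\}\quad(k\le0).
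\]
Operators on $L_k$ are extended by zero to $L$. With $d=(1+n)(1+n^2)$, define
\[
K_k=\mathbb C^d\otimes\mathbb C^{n^k},\qquad\HH=\bigoplus_{k\ge1}K_k\otimes L_k .
\]
Let $I_k$ be the identity of $K_k$, and let $\NN\subset B(\HH)$ be the algebra of bounded operators $Z=\bigoplus_kI_k\otimes Z_k$ with $Z_k\in B(L_k)$. We put $Z_k=0$ for $k\le0$.

Let $\rho_r=1/(1+n^r)$, and let $N$ be as in Theorem \ref{T:exp}. We make four independent random choices:
\begin{itemize}
\item a uniform $r\in\{1,2\}$, followed by a uniform subset $\Sigma\subset\{1,\dots,d\}$ of size $\rho_rd$;
\item a number $\gamma$, equal to $\tau$ with probability $1/(1+\tau^2)$ and to $-\tau^{-1}$ otherwise;
\item a uniform sign $\chi\in\{1,-1\}$;
\item a uniform index $\iota\in\{1,\dots,N\}$.
\end{itemize}
All probabilities are rational, $\EE\gamma=0$ and $\EE\gamma^2=1$. Split $K_k=K_k'\oplus K_k''$ with $K_k''=\mathbb C^\Sigma\otimes\mathbb C^{n^k}$, and let $p_k',p_k''$ be the corresponding projections. Then $\dim K_k'=\dim K_{k+r}''$. For each $(r,\Sigma)$ and each $k\ge1$, fix a unitary $v_k^0:K_k'\to K_{k+r}''$ and unitaries $u_{k,1},\dots,u_{k,N}$ on $K_{k+r}''$ as in Theorem \ref{T:exp}. Set
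\[
v_k=\chi\,u_{k,\iota}v_k^0 .
\]
We also regard $v_k$ as a partial isometry from $K_k$ to $K_{k+r}$. The proof of the next lemma is the Cauchy--Schwarz argument of \cite[Lemma 1.11]{Pi}.

\begin{lemma}\label{L:mix}
Fix $r,\Sigma,\chi$, and let $\EE_\iota$ be the mean over $\iota$. For $k,l\ge1$ and $M:K''_{k+r}\to K''_{l+r}$, put $M^\circ=(\tr M/\dim K_k')\,p_k'$ if $k=l$, and $M^\circ=0$ otherwise. Then
\[
\|\EE_\iota(v_l^*Mv_k)-M^\circ\|_2\le\sqrt{2/n}\,\|M\|_2 .
\]
\end{lemma}

\begin{proof}
For $k=l$ this follows from Theorem \ref{T:exp}. By taking adjoints we may assume that $l>k$. Let $M,M':K''_{k+r}\to K''_{l+r}$ have Hilbert--Schmidt norm one. The polar decomposition gives $M=|M^*|^{1/2}a$ and $M'=|M'^*|^{1/2}a'$ with $\|a\|_4=\|a'\|_4=1$. Since $\|au_{k,\iota}a'^*\|_2\le1$,
\begin{align*}
|\EE_\iota\tr(M'^*u_{l,\iota}^*Mu_{k,\iota})|^2&\le\EE_\iota\tr\bigl(|M'^*|\,u_{l,\iota}^*|M^*|u_{l,\iota}\bigr)\\
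&\le\frac{\|M\|_1\|M'\|_1}{\dim K''_{l+r}}+\frac1n\le\frac{\dim K''_{k+r}}{\dim K''_{l+r}}+\frac1n\le\frac2n .\qedhere
\end{align*}
\end{proof}

The space $\HH$ is the orthogonal sum over $k\ge1-r$ of the spaces $(K_k'\otimes L_k)\oplus(K_{k+r}''\otimes L_{k+r})$, where the first summand is absent for $k\le0$. For a bounded family $a=(a_k)_{k\ge1-r}$ with $a_k\in B(L_k\oplus L_{k+r})$, put
\[
\pi(a)=\bigoplus_{k\ge1-r}\begin{pmatrix}I\otimes a_k^{11}&v_k^*\otimes a_k^{12}\\ v_k\otimes a_k^{21}&I\otimes a_k^{22}\end{pmatrix}.
\]
For each outcome, $\pi$ is an isometric unital $*$-homomorphism. We call a random operator \emph{adapted} if it equals $\pi(a)$ for a family $a$ depending only on $(r,\gamma)$, and we call the $a_k$ its \emph{blocks}. Adapted operators form a $C^*$-algebra. Each $Z\in\NN$ is adapted, with blocks $\widehat Z_k=Z_k\oplus Z_{k+r}$. Averaging over $\chi$ and $\Sigma$ shows that an adapted operator satisfies
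\begin{equation}\label{E:avg}
\EE\pi(a)\in\NN,\qquad(\EE\pi(a))_k=\EE\bigl[(1-\rho_r)a_k^{11}+\rho_ra_{k-r}^{22}\bigr].
\end{equation}

For $k\ge1$, let $q_k$ be the projection onto $L_k\ominus L_{k+r}=\operatorname{span}\{e_k,\dots,e_{k+r-1}\}$, and let $J_k:L_{k+r}\to L_k$ be the restriction of $J$. Both depend on $r$. Define
\[
\Gamma_k=\begin{pmatrix}\gamma q_k&J_k\\ J_k^*&bI\end{pmatrix}\quad(k\ge1),\qquad\Gamma_k=(b-\gamma)I\quad(1-r\le k\le0).
\]
The numbers $\gamma$ and $b-\gamma$ are the roots of $x^2=bx+1$, and $J_k$ is an isometry with $J_kJ_k^*=I-q_k$. Hence $\Gamma_k^2=b\Gamma_k+I$. We set
\[
G=\pi(\Gamma),\qquad A=G^4,\qquad F(X)=\EE(A\#X^{-1}).
\]
Let $\rho=\EE\rho_r\le1/n$ and $c=1+b^2\rho$. By \eqref{E:avg} and \eqref{E:Lambda},
\begin{equation}\label{E:means}
\EE G=b\rho I,\qquad F(I)=cI,\qquad(2+b^2)\,\EE\Lambda_A(W)=cW+g\,\EE(GWG).
\end{equation}

\section{Reduction to a recurrence}

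For $v:K_k\to K_l$ and $\eta\in L_l$, let $v\otimes\eta:K_k\to\HH$ be the map $\xi\mapsto v\xi\otimes\eta$. For a random or deterministic operator $T$ on $\HH$, define the norm
\[
\tn T=\sup\Bigl\{\Bigl(\frac{\EE\|T(I_k\otimes\eta)\|_2^2}{\dim K_k}\Bigr)^{1/2}:\ k\ge1,\ \eta\in L_k,\ \|\eta\|\le1\Bigr\}.
\]
Write $\|T\|_\infty$ for the maximum of $\|T\|$ over all outcomes. Clearly
\[
\tn{\EE T}\le\tn T\le\|T\|_\infty,\qquad\tn{T'T}\le\|T'\|_\infty\tn T .
\]
Let $\mathcal E:B(\HH)\to\NN$ be the conditional expectation for which $\mathcal E(T)_k$ is the normalized partial trace, over $K_k$, of the compression of $T$ to $K_k\otimes L_k$. In the Hilbert--Schmidt inner product, $\mathcal E(T)(I_k\otimes\eta)$ is the orthogonal projection of $T(I_k\otimes\eta)$ onto $\{I_k\otimes\zeta:\zeta\in L_k\}$. So $\mathcal E$ and $\mathrm{id}-\mathcal E$ are contractions for $\tn\cdot$. Finally, let $P$ be the random projection onto $\bigoplus_kK_k''\otimes L_k$. It satisfies $\EE P=\rho I$.

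\begin{lemma}\label{L:norm}
Let $T$ be random, $W$ deterministic and $U$ adapted. Then
\[
\tn{\EE(PT)}\le n^{-1/2}\tn T,\qquad\tn{WU}\le4\|U\|_\infty\tn W,\qquad\tn{WUP}\le2n^{-1/2}\|U\|_\infty\tn W .
\]
\end{lemma}

\begin{proof}
For a random vector $\zeta$ and a fixed unit vector $\xi$, we have
\[
|\langle\EE(P\zeta),\xi\rangle|^2\le\EE\|P\xi\|^2\,\EE\|\zeta\|^2=\rho\,\EE\|\zeta\|^2 .
\]
This gives the first inequality. For the others, let $U=\pi(a)$ and condition on $(r,\gamma)$. For a unit vector $\eta\in L_k$,
\[
U(I_k\otimes\eta)=p_k'\otimes a_k^{11}\eta+v_k\otimes a_k^{21}\eta+v_{k-r}^*\otimes a_{k-r}^{12}\eta+p_k''\otimes a_{k-r}^{22}\eta,
\]
where the third term is absent if $k\le r$. The last two terms add up to $UP(I_k\otimes\eta)$. Each term has the form $v\otimes\eta'$, where $\eta'\in L_l$ is fixed and $\|\eta'\|\le\|U\|_\infty$. Here $v:K_k\to K_l$ is a partial isometry of fixed rank whose range projection, $p_l'$ or $p_l''$, has scalar mean. The conditional mean of $\|W(v\otimes\eta')\|_2^2$ is therefore
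\[
\frac{\operatorname{rank}v}{\dim K_l}\,\|W(I_l\otimes\eta')\|_2^2\le(\operatorname{rank}v)\,\|U\|_\infty^2\tn W^2 .
\]
The rank is at most $\dim K_k$ in the first two terms and at most $n^{-1}\dim K_k$ in the last two.
\end{proof}

\begin{proposition}[Rigidity]\label{P:rigid}
There are absolute constants $\varepsilon_0\in(0,1/2]$ and $n_0$ such that the following holds for $n\ge n_0$. If $X\in\PP$, $\|X-I\|\le\varepsilon_0$ and $F(X)\in\NN$, then $X\in\NN$.
\end{proposition}

\begin{proof}
Let $Y=\mathcal E(X)$ and $W=X-Y$. Then $\|Y-I\|\le\varepsilon_0$, and $F(Y)\in\NN$ by \eqref{E:avg}. In this proof $O(s)$ denotes an operator whose norm $\tn\cdot$ is at most $Cs\tn W$. Abbreviate $R_t(A,\cdot)$ to $R_t(\cdot)$. By \eqref{E:diff}, the difference $F(Y)-F(X)-\EE\Lambda_A(W)$ equals
\[
\frac2\pi\,\EE\int_0^\infty\bigl[(R_t(X)-R_t(I))WR_t(Y)+R_t(I)W(R_t(Y)-R_t(I))\bigr]dt .
\]
The factors to the right of $W$ are adapted. So \eqref{E:res}, \eqref{E:means} and Lemma \ref{L:norm} give
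\begin{equation}\label{E:r1}
(2+b^2)(F(Y)-F(X))=cW+g\,\EE(GWG)+O(\varepsilon_0).
\end{equation}

Put $V=\sum_{k\ge1}v_k\otimes J_k^*$ and $Q_r=\bigoplus_kI_k\otimes q_k$. Then $Q_1\le Q_2$ are projections in $\NN$, and $G(I-P)=V+\gamma Q_r(I-P)$. Thus $G=G_0+G_1P$ with the adapted operators $G_0=V+\gamma Q_r$ and $G_1=G-\gamma Q_r$, and
\[
GWG=G_0^*WG_0+PG_1WG_0+GWG_1P .
\]
By Lemma \ref{L:norm}, the means of the last two terms are $O(n^{-1/2})$. Since $\gamma$ is independent of $(V,Q_r)$, with mean zero and variance one,
\begin{equation}\label{E:r2}
\EE(GWG)=\EE(V^*WV)+\EE(Q_rWQ_r)+O(n^{-1/2}).
\end{equation}

Let $T=(1-\rho_r)^{-1}\mathcal E(V^*WV)$. This operator takes values in $\NN$, and $\tn T\le C\tn W$. Fix $r,\Sigma,k$ and $\eta\in L_k$. Let $M_{lj}:K''_{k+r}\to K''_{l+r}$ be the component of $W(p''_{k+r}\otimes J_k^*\eta)$ in $K''_{l+r}\otimes e_j$. Then
\[
V^*WV(I_k\otimes\eta)=\sum_{l\ge1}\sum_jv_l^*M_{lj}v_k\otimes Je_j,\qquad T_k\eta=\sum_j\frac{\tr M_{kj}}{\dim K_k'}Je_j .
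\]
In particular, $T$ does not depend on $\iota$. Applying Lemma \ref{L:mix} to each $M_{lj}$ and summing squares, we obtain
\[
\bigl\|\bigl(\EE_\iota(V^*WV)-(I-P)T\bigr)(I_k\otimes\eta)\bigr\|_2\le\sqrt{2/n}\,\|WV(I_k\otimes\eta)\|_2 .
\]
Together with Lemma \ref{L:norm}, this yields
\begin{equation}\label{E:r3}
\EE(V^*WV)=\EE T-\EE(PT)+O(n^{-1/2})=\EE T+O(n^{-1/2}).
\end{equation}

The map $\mathrm{id}-\mathcal E$ annihilates $F(X)$, $F(Y)$ and $\EE T$, and it fixes $W$ and $Q_rWQ_r$. Hence \eqref{E:r1}--\eqref{E:r3} imply
\[
W':=cW+\tfrac g2(Q_1WQ_1+Q_2WQ_2)=O(\varepsilon_0+n^{-1/2}).
\]
If $Q$ is one of the projections $Q_1$, $Q_2-Q_1$, $I-Q_2$, then $W'Q=DWQ$ for an operator $D\ge I$. Since $Q\in\NN$, we get $\tn{WQ}\le\tn{W'Q}\le\tn{W'}$. Summing over the three projections gives $\tn W\le C(\varepsilon_0+n^{-1/2})\tn W$. So $W=0$ when $\varepsilon_0$ is small and $n$ is large.
\end{proof}

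\begin{lemma}[The recurrence]\label{L:rec}
Let $Z\in\NN$ be self-adjoint with $\|Z\|\le1/2$. Put $S=(2+b^2)(F(I)-F(I+Z))$ and $\mu_k=n^{-1}+\max_{|l-k|\le2}\|Z_l\|$. Then $S\in\NN$, and for $k\ge1$
\begin{equation}\label{E:rec}
S_k=Z_k+\tfrac g2J(Z_{k+1}+Z_{k+2})J+g\,\EE(q_kZ_kq_k)+E_k ,
\end{equation}
where $E_k\in B(L_k)$ satisfies
\begin{equation}\label{E:err}
\|E_k\eta\|\le C\mu_k\max_{|l-k|\le2}\|Z_l\eta\|
\end{equation}
whenever $\eta=e_j$ for some $j\ge0$, or $\eta\in\overline{\operatorname{span}}\{e_j:j\ge k+2\}$.
\end{lemma}

\begin{proof}
Since $G$ has two-point spectrum, $R_t(A,I)=\varphi_0(t)I+\varphi_1(t)G$ with scalars $|\varphi_p(t)|\le C$. By \eqref{E:diff} and \eqref{E:means},
\[
S=cZ+g\,\EE(GZG)+\EE(U_0Z+U_1ZG),
\]
where
\[
U_p=\frac{2(2+b^2)}\pi\int_0^\infty\varphi_p(t)\bigl(R_t(A,I+Z)-R_t(A,I)\bigr)dt .
\]
The operators $U_p$ are adapted, and their $l$th blocks have norm at most $C\|\widehat Z_l\|$ by \eqref{E:res}. Also $(\Gamma_k\widehat Z_k\Gamma_k)^{11}=\gamma^2q_kZ_kq_k+JZ_{k+r}J$. Thus \eqref{E:avg} gives \eqref{E:rec} with
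\[
E_k=(c-1)Z_k+g\,\EE\Bigl[\rho_r\bigl((\Gamma_{k-r}\widehat Z_{k-r}\Gamma_{k-r})^{22}-(\Gamma_k\widehat Z_k\Gamma_k)^{11}\bigr)\Bigr]+\bigl(\EE(U_0Z+U_1ZG)\bigr)_k .
\]
If $\eta=e_j\notin L_k$, then $E_k\eta=0$. For every other $\eta$ in the statement, both $\Gamma_k(\eta\oplus0)$ and $\Gamma_{k-r}(0\oplus\eta)$ have the form $s\eta\oplus s'\eta$ with $|s|,|s'|\le C$. So each term of $E_k\eta$ is obtained by applying an operator of norm at most $C\mu_k$ to a vector $Z_l\eta$ with $|l-k|\le2$.
\end{proof}

\section{Nonexistence theorem}

Define $\lambda,\nu>0$ by $\lambda-\nu=\lambda\nu=g/2$. Then $\lambda^2=\frac g2(\lambda+1)$, so $1<\lambda\le g\le11/10$ and $\nu\le11/20$. Let $\theta=4/5$ and $L^0=L\ominus\mathbb Ce_0$. For a bounded sequence $y=(y_l)_{l\ge1}$ in a normed space and for $k\ge1$, put
\[
\|y\|_{(k)}=\sup_{l\ge1}\theta^{|l-k|}\|y_l\| .
\]

\begin{lemma}\label{L:lin}
For a bounded sequence $y$ in $L$, let $(\mathcal Dy)_l=y_l-\frac g2J(y_{l+1}+y_{l+2})$. Then for all $k\ge1$
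\[
\|y\|_{(k)}\le C\bigl(|\langle y_k+\nu y_{k+1},e_0\rangle|+\|\mathcal Dy\|_{(k)}\bigr).
\]
\end{lemma}

\begin{proof}
The shift $(\mathcal Ty)_l=y_{l+1}$ has norm at most $5/4$ for $\|\cdot\|_{(k)}$. We treat the components in $L^0$ and $\mathbb Ce_0$ separately. On $L^0$-valued sequences,
\[
\mathcal D=I+\tfrac g2(\mathcal T+\mathcal T^2)=(I-\zeta\mathcal T)(I-\bar\zeta\mathcal T),\qquad|\zeta|=\sqrt{g/2}\le3/4,
\]
and each factor is bounded below by $1/16$. On $\mathbb Ce_0$-valued sequences, $\mathcal D=(I-\lambda\mathcal T)(I+\nu\mathcal T)$. Put $z=(I+\nu\mathcal T)y$, so that $\|y\|_{(k)}\le C\|z\|_{(k)}$. We use $z_l=\lambda z_{l+1}+(\mathcal Dy)_l$ for $l<k$, and $z_l=\lambda^{-1}(z_{l-1}-(\mathcal Dy)_{l-1})$ for $l>k$. This gives
\[
\|z\|_{(k)}\le\|z_k\|+\lambda\theta\|z\|_{(k)}+\|\mathcal Dy\|_{(k)} .
\]
Since $\lambda\theta\le22/25$, the assertion follows.
\end{proof}

For $0\le\delta\le1$, define $S^\delta\in\NN$ by
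\[
S^\delta_k=s_k(e_0e_k^*+e_ke_0^*),\qquad s_k=\delta\lambda^{-k/4}.
\]

\begin{proposition}\label{P:none}
There is an absolute constant $\varepsilon_1\in(0,1/2]$, and for each $g\in(1,11/10]$ an integer $n_1(g)$, such that the following holds for $n\ge n_1(g)$. If $Z\in\NN$ is self-adjoint, $\|Z\|\le\varepsilon_1$ and
\[
(2+b^2)(F(I)-F(I+Z))=S^\delta,
\]
then $\delta=0$ and $Z=0$.
\end{proposition}

\begin{proof}
We use Lemma \ref{L:rec}. By the choice of $\varepsilon_1$ and $n_1(g)$, the number $\mu=\sup_k\mu_k\le\varepsilon_1+1/n$ may be assumed smaller than any given absolute constant. Let $z_k$ be the orthogonal projection of $(Z_k+\nu Z_{k+1})e_0$ onto $L^0$.

\smallskip
\emph{Step 1. For $j,k\ge1$,}
\begin{equation}\label{E:s1}
Z_ke_j=0\quad(k>j),\qquad\|Z_ke_j\|\le C2^{j-k}s_j\quad(k\le j).
\end{equation}
The first assertion holds because $e_j\perp L_k$. Thus $M=\max_k2^{k-j}\|Z_ke_j\|$ is finite. Since $q_ke_j\in\{0,e_j\}$, we have $Z_ke_j+g\,\EE(q_kZ_kq_k)e_j=DZ_ke_j$ for an operator $D\ge I$. Also $S^\delta_ke_j$ equals $s_je_0$ for $k=j$ and vanishes otherwise. Applying \eqref{E:rec} to $e_j$ therefore gives $M\le s_j+(\frac{3g}8+C\mu)M$, and \eqref{E:s1} follows.

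\smallskip
\emph{Step 2. For $\eta=\sum_{j\ge1}\eta_je_j\in L^0$, the sequence $Z\eta=(Z_l\eta)_l$ satisfies}
\begin{equation}\label{E:s2}
\|Z\eta\|_{(k)}\le C\Bigl(|\langle\eta,z_k\rangle|+\sup_{j\ge1}\theta^{|j-k|}s_j|\eta_j|\Bigr)\le C\bigl(|\langle\eta,z_k\rangle|+s_k\|\eta\|\bigr).
\end{equation}
\emph{Moreover,}
\begin{equation}\label{E:s2b}
\|Z\|_{(k)}\le C(\|z_k\|+s_k).
\end{equation}
Fix $l$, and write $\eta=\eta'+\eta''$ with $\eta''=\sum_{j\ge l+2}\eta_je_j$. Then $S^\delta_l\eta''=q_l\eta''=0$ and $J\eta''=-\eta''$. So $(\mathcal D(Z\eta''))_l=-E_l\eta''$, and \eqref{E:err} applies to this vector. By \eqref{E:s1}, $\|Z_{l'}\eta'\|\le C\sum_{|j-l|\le2}s_j|\eta_j|$ whenever $|l'-l|\le2$. Hence
\[
\|(\mathcal D(Z\eta))_l\|\le C\mu\max_{|l'-l|\le2}\|Z_{l'}\eta\|+C\sum_{|j-l|\le2}s_j|\eta_j| .
\]
We insert this in Lemma \ref{L:lin} and absorb the term $C\mu\|Z\eta\|_{(k)}$. Since $\langle(Z_k+\nu Z_{k+1})\eta,e_0\rangle=\langle\eta,z_k\rangle$, we obtain the first inequality in \eqref{E:s2}. The second follows from $\theta^{|j-k|}s_j\le s_k$.

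Next let $x_l=\langle Z_le_0,e_0\rangle$. The $(e_0,e_0)$ entry of \eqref{E:rec} gives
\[
|x_l+\tfrac g2(x_{l+1}+x_{l+2})|\le C\mu\max_{|l'-l|\le2}\|Z_{l'}\| .
\]
Lemma \ref{L:lin}, applied to $(x_le_1)_l$, yields $\|x\|_{(k)}\le C\mu\|Z\|_{(k)}$. As $Z_l$ is self-adjoint, $\|Z_l\|\le|x_l|+2\|Z_l|_{L^0}\|$. Now \eqref{E:s2b} follows from \eqref{E:s2} after another absorption.

If $\delta=0$, then $z_k=0$ by \eqref{E:s1}, and $Z=0$ by \eqref{E:s2b}. We now assume that $\delta>0$ and derive a contradiction.

\smallskip
\emph{Step 3. We have $\liminf_k\|z_k\|=0$.}
If $\eta\in L^0$ is orthogonal to $z_k$, then \eqref{E:s2} gives $|\langle\eta,z_{k+1}\rangle|\le Cs_k\|\eta\|$. Thus $\operatorname{dist}(z_{k+1},\mathbb Cz_k)\le Cs_k$. Suppose that $\|z_k\|\ge a>0$ for all large $k$. The projections $\Pi_k$ onto $\mathbb Cz_k$ then satisfy $\|\Pi_{k+1}-\Pi_k\|\le Cs_k/a$. As $\sum_ks_k<\infty$, they converge in norm to an operator of norm one. But $z_k\in L^0\cap L_k$, so $\Pi_ke_j=0$ for $k>j\ge0$. The limit is therefore zero, which is absurd.

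\smallskip
\emph{Step 4. We have $\|Z_k\|\to0$.}
Apply \eqref{E:rec} to $e_0$ and project onto $L^0$. By the definition of $\lambda$ and $\nu$, this gives $\|z_k-\lambda z_{k+1}-s_ke_k\|\le\|E_ke_0\|$. So \eqref{E:err} and \eqref{E:s2b} imply
\[
\lambda\|z_{k+1}\|\le\bigl(1+C_1(n^{-1}+\|z_k\|+s_k)\bigr)(\|z_k\|+s_k)
\]
with an absolute constant $C_1$. For $n_1(g)$ large enough there is $a>0$ with $1+C_1(n^{-1}+2a)\le\sqrt\lambda$. Whenever $\|z_k\|\le a$ and $s_k\le(\sqrt\lambda-1)a$, we then have
\[
\|z_{k+1}\|\le\lambda^{-1/2}(\|z_k\|+s_k)\le a .
\]
By Step 3 these two conditions hold for some $k$, and hence for all later indices. It follows that $z_k\to0$, and $\|Z_k\|\to0$ by \eqref{E:s2b}.

\smallskip
\emph{Step 5. The contradiction.}
By Step 4 there is $k_0$ such that $\mu_k\le2/n$ for $k\ge k_0$. Fix $j>k_0$ and put $\zeta_k=\langle e_j,z_k\rangle$, so that $\zeta_{j+1}=0$. Apply \eqref{E:rec} to $e_j$ and take the inner product with $e_0$. Using \eqref{E:err} and the first inequality in \eqref{E:s2}, we obtain
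\[
|\zeta_j-s_j|\le\vartheta(|\zeta_j|+s_j),\qquad|\zeta_k-\lambda\zeta_{k+1}|\le\vartheta(|\zeta_k|+s_j)\quad(k_0\le k<j),
\]
where $\vartheta=C_2/n$ with an absolute constant $C_2$. For $n_1(g)$ large enough, $\vartheta\le1/3$ and $\lambda-2\vartheta\ge(1+\vartheta)\sqrt\lambda$. Then $|\zeta_j|\ge s_j/2$. Moreover, if $k_0\le k<j$ and $|\zeta_{k+1}|\ge s_j/2$, then $|\zeta_k|\ge\sqrt\lambda\,|\zeta_{k+1}|$. By downward induction,
\[
\|z_{k_0}\|\ge|\zeta_{k_0}|\ge\tfrac12\lambda^{(j-k_0)/2}s_j=\tfrac\delta2\lambda^{j/4-k_0/2}.
\]
The right-hand side tends to infinity with $j$, which is impossible.
\end{proof}

We can now prove the main result.

\begin{theorem}[Nonexistence of the Wasserstein mean]\label{T:main}
Let $\HH$ be an infinite-dimensional Hilbert space and let $\kappa>97+56\sqrt3$. There exist $m\in\mathbb N$, $\alpha>0$, $p\in(2,\infty)$ and $\mathbb B\in[\alpha I,\kappa\alpha I]^m$ such that, for $\omega=(1/m,\dots,1/m)$:
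\begin{itemize}
\item[(i)] $\WW(\omega;\mathbb B)=\{I\}$;
\item[(ii)] for every $\varepsilon>0$ there is $\mathbb A\in[\alpha I,\kappa\alpha I]^m$ with $\|A_i-B_i\|_p<\varepsilon$ for all $i$ and
\[
\WW(\omega;\mathbb A)=\emptyset .
\]
\end{itemize}
The statement becomes false if $\kappa<97+56\sqrt3$, and also if $p$ is replaced by $2$.
\end{theorem}

\begin{proof}
The last assertion follows from Theorems \ref{T:below} and \ref{T:HS}.

Let $\delta_0$ be given by Lemma \ref{L:local} for the absolute constant $\min\{\varepsilon_0,\varepsilon_1\}$. Choose a rational number $\tau^2>2+\sqrt3$ so close to $2+\sqrt3$ that $\tau^8<\kappa$, $g\le11/10$ and $b-\sqrt2\le\delta_0$. Then choose $n\ge\max\{n_0,n_1(g)\}$ with $b^2/n\le\delta_0/2$. We first work on the separable space of Section 3. All probabilities there are rational. So we can list the values of $G$, with repetitions, as $G^{(1)},\dots,G^{(m)}$ in such a way that $\EE$ becomes the uniform average.

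For $0\le\delta\le\delta_0/2$, put
\[
H_\delta=cI-(2+b^2)^{-1}S^\delta\in\NN .
\]
Then $\|H_\delta-I\|\le\delta_0<1$ and $\|\EE G\|\le\delta_0$. Suppose that $X\in\PP$ satisfies $F(X)=H_\delta$. Lemma \ref{L:local} gives $\|X-I\|\le\min\{\varepsilon_0,\varepsilon_1\}$. Proposition \ref{P:rigid} gives $X\in\NN$, and Proposition \ref{P:none} gives $\delta=0$ and $X=I$. Conversely, $F(I)=H_0$.

Define
\[
A_i^\delta=c^{-1}H_\delta^{-1/2}(G^{(i)})^4H_\delta^{-1/2},\qquad B_i=A_i^0=c^{-2}(G^{(i)})^4 .
\]
By homogeneity and congruence invariance of the geometric mean,
\[
Y\in\WW(\omega;\mathbb A^\delta)\quad\Longleftrightarrow\quad F\bigl(cH_\delta^{-1/2}YH_\delta^{-1/2}\bigr)=H_\delta .
\]
Hence $\WW(\omega;\mathbb B)=\{I\}$, and $\WW(\omega;\mathbb A^\delta)=\emptyset$ for $\delta>0$. The nonzero eigenvalues of $S^\delta$ are $\pm\delta\lambda^{-k/4}$, each with multiplicity $dn^k$. Fix $p>2$ with $\lambda^{p/4}>n$. Then $\|S^\delta\|_p\to0$ as $\delta\to0$. Consequently $\|H_\delta^{-1/2}-c^{-1/2}I\|_p\to0$ and $\|A_i^\delta-B_i\|_p\to0$. With $\alpha=c^{-2}\kappa^{-1/2}$, the spectra of the $B_i$ lie in the open interval $(\alpha,\kappa\alpha)$. The same then holds for the $A_i^\delta$ when $\delta$ is small. This proves the theorem for separable spaces.

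An arbitrary infinite-dimensional space is the direct sum of the space just used and some $\HH'$. We extend all data by the identity on $\HH'$. Let $X$ be a solution for an extended tuple, and let $U=I-2\xi\xi^*$ for a unit vector $\xi\in\HH'$. Since $U$ commutes with the data, $UXU$ is also a solution, and $UXU-X$ has finite rank. The uniqueness in Theorem \ref{T:HS} gives $UXU=X$. Therefore $\HH'$ reduces $X$, and $X=X_1\oplus I$, where $X_1$ is a solution for the original tuple. Thus (i) and (ii) persist.
\end{proof}

\begin{remark}
Allowing injective positive operators that are not invertible does not help. If $X\ge0$ satisfies \eqref{E:W} and $A_i\ge\alpha I$, then $\sqrt\alpha\,X^{1/2}\le X$. So the spectrum of $X$ lies in $\{0\}\cup[\alpha,\infty)$, and $X$ is invertible as soon as it is injective.
\end{remark}

\begin{remark}
For the tuple $\mathbb B$ of Theorem \ref{T:main}, the linearization $\frac1m\sum_i\Lambda_{B_i}$ is invertible on $S^2(\HH)$. By (ii) and the implicit function theorem, it is not invertible on $S(\HH)$. Thus the spectral permanence used in \cite{KMP} fails for the derivative of the Wasserstein equation itself.
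\end{remark}

\section{No-dice theorem and strong law of large numbers}

The resolvent iterations of \cite[Sections 4 and 5]{KMP} stay in an order interval of $\PP$ and have the form
\begin{equation}\label{E:iter}
X_{k+1}=X_k-\frac1{k+1}\bigl(I-A_{i_k}\#X_k^{-1}\bigr)+O(k^{-2}),
\end{equation}
where the error is measured in the operator norm. For equal weights, the indices $i_k$ are cyclic in the no-dice theorem, and independent and uniform in the strong law. In both cases each index has asymptotic frequency $1/m$, almost surely in the second case.

\begin{corollary}
Let $\mathbb A$ be as in Theorem \ref{T:main}\,(ii), and let each index have asymptotic frequency $1/m$ in $(i_k)$. No sequence which satisfies \eqref{E:iter} and stays in an order interval of $\PP$ converges in the strong operator topology.
\end{corollary}

\begin{proof}
Suppose that $X_k\to X$ strongly. Then $X\in\PP$. Put $\Psi_i(Y)=I-A_i\#Y^{-1}$. By \eqref{E:diff} and dominated convergence, $\Psi_i(X_k)\to\Psi_i(X)$ strongly. For each vector $\xi$, the series $\sum_k(k+1)^{-1}\Psi_{i_k}(X_k)\xi$ converges by \eqref{E:iter}. By Kronecker's lemma, the Ces\`aro means of $\Psi_{i_k}(X_k)\xi$ tend to zero. They also tend to $\frac1m\sum_i\Psi_i(X)\xi$. Hence $X\in\WW(\omega;\mathbb A)$, but this set is empty.
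\end{proof}

\begin{remark}
The numbers $m$ and $p$ produced by the proof of Theorem \ref{T:main} are large, and we have not estimated them. Necessarily $m\ge3$ by \cite{HK} and $p>2$ by Theorem \ref{T:HS}. Our argument does not decide whether, for large $\kappa$, one can take $m=3$ or $p$ arbitrarily close to $2$.
\end{remark}

\end{document}
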